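# The Regret of Every Fidelity Schedule in Smooth Multi-Fidelity Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity tree search raises the fidelity as it zooms in on a maximum. When the cost of a query is linear in its number of correct bits and the near-optimality dimension is zero, its regret guarantee at budget $\Lambda$ is $\exp(-\Omega(\sqrt\Lambda))$. We ask how far this can be improved for $D$-dimensional functions with quadratic growth and a locally Lipschitz Hessian, and we answer for every ordered sequence of fidelities at once.

We define the *yield* of a sequence by a shortest-path recursion, and prove that it is the optimal value of $\log(1/\text{regret})$. This holds up to absolute constant factors in the exponent and in the number of repetitions of each query, and up to a start-up phase and a minimum precision that do not depend on the target accuracy. The lower bound applies to the sequence that a randomized, adaptive algorithm actually uses.

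Two tight laws follow for $D\ge2$, unit cost per bit and regret $2^{-n}$ with $n$ large. If the fidelity may be lowered at most $S-1$ times, the optimal budget is $\Theta(nD(\log D+\sqrt{D/S}))$. With a fixed number $L$ of fidelities it is $\Theta(nD^2\log^{(L)}n/\log D)$, where $\log^{(L)}$ is the $L$-fold iterated logarithm.

## 1. Introduction

A multi-fidelity optimizer makes two decisions at each step: where to evaluate the objective, and how accurately. Sen, Kandasamy and Shakkottai (2018) couple them through a hierarchical partition. Their algorithm MFDOO evaluates each cell at a bias that matches the cell's resolution, so deeper cells receive higher fidelities from a continuous range.

Their Assumption 2 models evaluations produced by a linearly convergent inner solver, for which $p$ correct bits cost $O(p)$. When the near-optimality dimension is zero, their Theorem 1 then gives regret $2^{-n}$ at budget $O(n^2)$. Fiegel et al. (2020) proved that this order is optimal over all functions satisfying the tree assumptions.

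The standard example of near-optimality dimension zero, however, is a smooth function with a nondegenerate maximum. For such a function, a cheap evaluation at a coarse scale reveals curvature that remains useful at much finer scales. It can therefore pay to return to low fidelities late in the search. The order of the fidelities matters, and counting the queries at each fidelity cannot determine the regret.

We call the ordered list of precisions used in a run its *schedule*. We work with known bias bounds and with objectives that have quadratic growth and a Lipschitz Hessian near the maximizer. Our **main contributions** are as follows.

(i) We define the yield $Y$ of a schedule and construct a single random instance that is hard for all algorithms and budgets. With probability at least $0.9$, the regret is at least $2^{-O(Y)}$. Here $Y$ is the yield of the realized schedule with each entry repeated a constant number of times (Theorem 1).

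(ii) We give a deterministic algorithm that follows any prescribed schedule, with at most eight queries per entry, and has regret $2^{-\Omega(Y)}$. It needs a start-up phase and a minimum precision, both independent of the schedule (Theorem 2).

(iii) For linear costs and high accuracy, we determine the price of restricting the schedule (Corollaries 1 and 2). Never lowering the fidelity costs a factor $\Theta(\sqrt D/\log D)$, and order $D/\log^2D$ decreases are necessary and sufficient to remove this loss. No fixed number of fidelities permits a budget linear in $n$.

## 2. Related Work

Fiegel et al. (2020) give minimax lower bounds for the model of Sen et al. (2018), and an algorithm that nearly attains them without knowing the bias. De Montbrun and Gerchinovitz (2024) give nearly matching bounds on the cost of certified multi-fidelity Lipschitz optimization. Neither analysis uses second-order smoothness or depends on the order of the fidelities.

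Van Dessel and Glineur (2023) optimize accuracy schedules against the error bounds of given iterative methods. Suvorikova et al. (2026) do so for zeroth-order methods. Brent (1976) compares variable-precision zero-finding methods in one dimension, where doubling the precision at each step already gives a cost linear in $n$. Our bounds range over all methods. We know of no earlier characterization of arbitrary schedules in this setting.

For exact function values, Kerger (2026) proves a nearly quadratic lower bound in the dimension for deterministic nonsmooth convex optimization. Dorn et al. (2026) treat values of a random quadratic as adaptive linear measurements and study the posterior on an affine slice. We share that viewpoint, but must follow many scales of the Hessian as they are exposed in an arbitrary order.

Several of our ingredients have known sources.

- Reuse of an approximate Jacobian goes back to Shamanskii's method (see Brent, 1973).
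- Recursive refinement at several precisions is due to Kiełbasiński (1981). Chains of gradient corrections also appear in nested variance reduction (Zhou et al., 2018).
- We assign queries to coordinates using a colouring theorem of Asinowski et al. (2013).
- Lemma 4 is a rational-function variant of the relative anticoncentration bound of Kane (2014).
- The recursive sequence and the harmonic count in Appendix C are familiar from universal trees (Czerwiński et al., 2019).

## 3. Problem Setting

We maximize $f$ on $\mathcal X=[-1,1]^D$. Logarithms are in base two. Norms are Euclidean or operator norms unless marked otherwise.

**Bias and Cost Functions:** We index a fidelity $z$ by its *precision* $p=\log(1/\zeta(z))\in[0,\infty]$, where $\zeta$ is the known bias bound. An *instance* consists of $f$ and functions $f_p$ with $|f_p-f|\le2^{-p}$ on $\mathcal X$. The query $(x,p)$ returns $f_p(x)$.

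Theorems 1 and 2 involve no cost function. The corollaries use the cost $\beta p$, with $\beta>0$. This is the linear growth allowed by Assumption 2 of Sen et al., measured per bit. As in Fiegel et al., the cost is not capped. Only queries are charged.

**Simple Regret:** An algorithm adaptively chooses finitely many queries $(x_1,p_1),\dots,(x_T,p_T)$, possibly at random, and recommends $\hat x$. Its regret is $R=\max f-f(\hat x)$ and its schedule is $\mathbf p=(p_1,\dots,p_T)$. We write $\mathbf p^{\times M}$ for the schedule in which each entry is replaced by $M$ consecutive copies.

### 3.1. Assumptions and the Yield

**Assumption 1.** *For a known $\kappa\ge2$, there is a point $x^*$ such that:*

*(a) $\|x-x^*\|^2/(2\kappa)\le f(x^*)-f(x)\le\kappa\|x-x^*\|^2/2$ on $\mathcal X$;*

*(b) the ball of radius $1/\kappa$ about $x^*$ lies in $\mathcal X$, and $f$ has a $\kappa$-Lipschitz Hessian on it.*

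Call this class $\mathcal F_\kappa$. Its members may have many local maxima. By (a), they satisfy the smoothness assumption of Sen et al. for the partition that bisects a longest side, with $\rho=2^{-2/D}$ and near-optimality dimension zero.

Fix $q=3D$ and $s=\lceil C_0\log(\kappa D)\rceil$, where $C_0$ is a sufficiently large absolute constant. Let $\operatorname{top}_k$ denote the $k$-th largest entry of a list, or $0$ if the list has fewer than $k$ entries.

**Definition 1 (Yield).** *Given a schedule, set $a_0=s$ and define recursively*
$$
\begin{aligned}
h_r&=\max\{s,\ \operatorname{top}_{q^2}(\min\{p_u,a_{u-1}\}:1\le u\le r)\},\\
v(r,t)&=\max\{h_r,\ \operatorname{top}_q(p_{r+1},\dots,p_t)\},\\
a_t&=\min_{0\le r<t}\{a_r+v(r,t)\}.
\end{aligned}
\tag{1}
$$
*The yield is $Y(\mathbf p)=a_T$.*

We call $v(r,t)$ the *value* of the block $(r,t]$. Thus $a_t-s$ is the least total value of a partition of $(0,t]$ into blocks. By induction, $a_t$ and $h_t$ are nondecreasing in $t$, in $s$ and in each $p_u$. They also scale linearly when $\mathbf p$ and $s$ are scaled together.

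**Discussion:** Think of $a_t$ as the number of known bits of $x^*$, and of $h_t$ as the number of known bits of the Hessian there. Learning the Hessian takes about $D^2$ queries. Each is useful only to the extent that it is both precise and close to $x^*$. A block with fewer than about $D$ queries above precision $b$ cannot measure even one gradient beyond that precision. It then gains about $b$ bits, however long it is, unless the Hessian was already known more accurately.

## 4. Algorithm

The algorithm must share an arbitrary schedule among the coordinates, fairly in every time window and at every precision. The following known result does this.

**Lemma 1 (Asinowski et al., 2013).** *For any reals $w_1,\dots,w_T$ and $k\ge1$, the indices can be coloured with $k$ colours so that the following holds. For every interval $I$ and threshold $w$, if the set $\{t\in I:w_t\ge w\}$ has at least $3k-2$ elements, then it contains every colour.*

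This is their theorem on bottomless rectangles, applied to the points $(t,-w_t)$ with ties broken arbitrarily.

We use three finite-difference estimates. Let $x,x'$ be within $2^{-2s}$ of $x^*$, let $\delta\le2^{-3s}$, and suppose that evaluations have error at most $\delta^3$.

- **(F1)** A central difference with step $\delta$ estimates $\partial_if(x)$ within $2\kappa\delta^2$. It uses two queries.
- **(F2)** For a unit vector $w$, the quotient $[f(x+\delta e_i+\delta w)-f(x+\delta e_i)-f(x+\delta w)+f(x)]/\delta^2$ estimates $e_i^\top\nabla^2f(x)w$ within $2\kappa\delta+4\delta\le6\kappa\delta$.
- **(F3)** Four queries estimate $\partial_if(x)-\partial_if(x')$ within $7\kappa\delta\|x-x'\|$. If $\|x-x'\|\ge\delta$, use (F1) twice. Otherwise use (F2) in the direction of $x-x'$ and multiply by $\|x-x'\|$. The Taylor remainder adds at most $\kappa\|x-x'\|^2/2$.

The error in (F3) is relative, so a cheap query can carry an accurate derivative across a short distance.

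**Algorithm 1** MFAN: Multi-Fidelity Anchored Newton

1. **Arguments:** $\kappa$ and a schedule $\mathbf p$ with finite entries.
2. Put $b_0=s$, $b_t=\max\{s,\lceil p_t/10\rceil\}$ and $\delta_t=2^{-3b_t}$. Compute $a_t$ and $h_t$ for the schedule $(b_1,\dots,b_T)$.
3. Apply Lemma 1 to $(b_t)$ to give each round a coordinate in $[D]$. Apply it to $(\min\{b_t,a_{t-1}\})$ to give each round a matrix position in $[D]^2$.
4. **Start-up.** Evaluate a $2^{-3s}$-net of $\mathcal X$ at precision $9s$, and let $y_0=\bar x_0$ be its best point. At that precision and with step $\delta_0$, compute (F1) estimates $g_{0,i}$ of all $\partial_if(y_0)$ and (F2) estimates of all Hessian entries. Give the latter *quality* $s$. This is round $0$, and it has every coordinate.
5. For $t=1,\dots,T$, put $y_t=\bar x_{t-1}$ and use step $\delta_t$ and precision $\max\{p_t,9s\}$:
   - Estimate the round's Hessian entry at $y_t$ by (F2), and give it quality $\min\{b_t,a_{t-1}\}$. Form $\hat H_t$ from the highest-quality estimate of each entry so far.
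   - Let $i$ be the round's coordinate. Let $\pi(t)$ be the latest earlier round with coordinate $i$ and $b_{\pi(t)}>b_t$. Set $g_{t,i}$ to $g_{\pi(t),i}$ plus the (F3) estimate of $\partial_if(y_t)-\partial_if(y_{\pi(t)})$. If $\pi(t)$ does not exist, obtain $g_{t,i}$ from (F1) at $y_t$.
   - For each $i\in[D]$, let the *anchor* $u(i)$ be the latest round $u\le t$ with coordinate $i$ and $b_u\ge h_t$. Let $\bar x_t$ solve
   $$g_{u(i),i}+e_i^\top\hat H_t(x-y_{u(i)})=0,\qquad i\in[D].$$
6. Return $\bar x_T$.

**Remark 1.** The number of start-up queries depends only on $D$ and $\kappa$, but the net is at least exponentially large in $D$. It can be replaced by any method, such as MFDOO, that finds a point within $2^{-2s}$ of $x^*$.

## 5. Theoretical Results

We first state the lower bound. Let $M=5000$. We have not optimized constants.

**Theorem 1.** *For every $D\ge1$ and $\kappa\ge2$ there is a distribution over instances, with strongly concave objectives in $\mathcal F_2\subseteq\mathcal F_\kappa$, that has the following property. For every algorithm, with probability at least $0.9$ over the instance and the algorithm's randomness,*
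$$R\ \ge\ 2^{-M\,Y(\mathbf p^{\times M})},$$
*where $\mathbf p$ is the schedule used in that run.*

The proof is in Appendix A. The next result, proved in Appendix B, matches it.

**Theorem 2.** *Let $\mathbf p$ be any schedule with finite entries. After its start-up, MFAN makes at most eight queries in round $t$, all at precision $\max\{p_t,9s\}$. On every instance with $f\in\mathcal F_\kappa$,*
$$R\ \le\ 2^{-Y(\mathbf p)/5}.$$

Suppose that an algorithm has regret at most $2^{-n}$ with probability at least $1/2$ on every instance in $\mathcal F_\kappa$. By Theorem 1, one of its runs has
$$Y(\mathbf p^{\times M})\ge n/M.\tag{2}$$
MFAN on the fixed schedule $\mathbf p^{\times M}$ then has regret $2^{-\Omega(n)}$ on every instance. (Infinite entries can be replaced by sufficiently large finite ones.) Apart from the start-up and the minimum precision, adaptive or random choices of fidelity therefore affect only the constants.

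We now charge $\beta p$ per query. The *optimal budget* of a class of algorithms is the least bound on total cost under which one of them has regret at most $2^{-n}$, with probability at least $1/2$, on every instance in $\mathcal F_\kappa$. The constants in $\Theta$ below are absolute.

**Corollary 1.** *Let $D\ge2$, $S\ge1$ and $n\ge n_0(D,\kappa)$. Among algorithms that lower the precision at most $S-1$ times, the optimal budget is*
$$\Theta\Big(\beta nD\big(\log D+\sqrt{D/S}\big)\Big).$$
*In particular, it is $\Theta(\beta nD^{3/2})$ for nondecreasing schedules.*

**Corollary 2.** *Let $D\ge2$, $L\ge1$ and $n\ge n_0(D,\kappa,L)$. Among algorithms that use at most $L$ distinct precisions, even if these are chosen adaptively, the optimal budget is*
$$\Theta\Big(\beta n\,\frac{D^2}{\log D}\,\log^{(L)}n\Big).$$

Both are proved in Appendix C.

**Comparison with MFDOO (Sen et al., 2018):** On $\mathcal F_\kappa$, the guarantee $\exp(-\Omega(\sqrt\Lambda))$ improves to one that is exponential in $\Lambda$. For large budgets, a nondecreasing schedule can reach exponent $\Theta(\Lambda/(\beta D^{3/2}))$ and no more. Any further gain requires repeated returns to lower fidelities. MFDOO is best-first, so its own schedule need not be sorted. The case $S=1$ covers its level-by-level version and any other search that only increases the fidelity.

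**Comparison with Fiegel et al. (2020):** Their $\exp(-O(\sqrt\Lambda))$ lower bound concerns a larger class and is consistent with Theorem 2. It constrains the total budget, whereas Theorem 1 constrains the order of the queries as well. For example, sorting an unrestricted optimal schedule preserves its cost but, at high accuracy, divides its yield by $\Omega(\sqrt D/\log D)$.

## 6. Conclusion

For objectives with a smooth nondegenerate maximum, one recursion describes what every fidelity schedule can achieve, up to the constants and the start-up in Theorems 1 and 2. Designing a schedule thus becomes a combinatorial problem.

These constants are harmless for linear costs. They matter when the cost is exponential in the precision, as Assumption 3 of Sen et al. allows, and our theorems do not give sharp rates there. Unknown bias bounds, noisy evaluations and degenerate maxima are also outside our results.

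## A. Proof of Theorem 1

Throughout, $C$ denotes absolute constants that do not depend on $C_0$. Put $m=\max\{1,\lfloor D/4\rfloor\}$. Let $\mathbb S$ be the space of symmetric $D\times D$ matrices with the Frobenius inner product.

### A.1. Three lemmas

**Lemma 2.** *Let $b>0$ and let $k\ge1$ be an integer. If at least $q^2+(k+1)q$ indices $u\le t$ satisfy $p_u\ge b$ and $a_{u-1}\ge b/k$, then $h_t\ge b/k$ and $a_t\ge b$.*

*Proof.* The first claim follows from the definition of $h_t$. For the second, take any partition of $(0,t]$. A block containing $q$ of these indices has value at least $b$. If there is no such block, at least $kq$ of the indices lie after the block containing the $q^2$-th one. They occupy at least $k$ blocks, each of value at least $b/k$. ∎

The next lemma says that $m^2$ linear constraints on a matrix $E$ can nearly determine $Ex$ only when $x$ is close to a small subspace.

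**Lemma 3.** *Let $4m\le D$, and let $W\subseteq\mathbb S$ be a subspace of codimension at most $m^2$. Let $\omega(x)$ be the $2m$-th largest singular value of the map $W\ni E\mapsto Ex$. There is a subspace $F\subset\mathbb R^D$ of dimension $m-1$ such that $\operatorname{dist}(x,F)\le D\,\omega(x)$ for all $x$.*

*Proof.* Let $Z_k=\{x:\omega(x)\le1,\ \|x\|\le k\}$. It suffices to place each $Z_k$ within distance $D$ of some $(m-1)$-dimensional subspace. A limit point of these subspaces then works for all $k$, and the homogeneity of $\omega$ gives the claim.

Suppose this fails for some $k$. Choose $x_1,\dots,x_m$ in the compact set $Z_k$ to maximize the volume they span. This volume is positive. By maximality, each $x_i$ is at distance more than $D$ from the span of the others.

Write $\operatorname{sym}N=(N+N^\top)/2$, and let $P_W$ be the orthogonal projection onto $W$. The adjoint of $E\mapsto Ex_i$ is $y\mapsto P_W\operatorname{sym}(yx_i^\top)$. It has norm at most one on a subspace of dimension $D-2m+1$. Intersecting that subspace with $\{x_1,\dots,x_m\}^\perp$ gives a subspace $U_i$ of dimension at least $m+1$.

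Since $\sum_i\dim U_i>m^2$, there are $y_i\in U_i$ with $\max_i\|y_i\|=1$ such that $N=\sum_iy_ix_i^\top$ satisfies $\operatorname{sym}N\in W$. Hence
$$\|\operatorname{sym}N\|_F=\|P_W\operatorname{sym}N\|_F\le m.$$
On the other hand, $N^2=0$, so $\|\operatorname{sym}N\|_F=\|N\|_F/\sqrt2$. Take $i$ with $\|y_i\|=1$, and apply $N$ to a unit vector in $\operatorname{span}(x_1,\dots,x_m)$ orthogonal to every $x_j$ with $j\ne i$. This gives $\|N\|_F>D$. Thus $D<\sqrt2\,m$, a contradiction. ∎

**Lemma 4.** *Let $\theta$ be standard Gaussian on a translate of a subspace $V$ of dimension at most $N$. Let $A(\theta)\in\mathbb S$ and $g(\theta)\in\mathbb R^D$ be affine, and put $u=A^{-1}g$. Let $\sigma$ be the $m$-th largest singular value of $A\,\mathrm du$ restricted to $V$, where $\mathrm du$ is the differential of $u$ at $\theta$. For every affine subspace $F$ of dimension less than $m$ and every $\delta>0$,*
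$$\Pr\big(\|A-I\|\le\tfrac12,\ \operatorname{dist}(u,F)<\delta\sigma\big)\le8D^2(DN)^{3/2}\delta.$$

*Proof.* Fix $x_0\in F$, an orthonormal basis of $V$, and an orthonormal basis of the normal space of $F$. On the event, the $m$-th singular value of $\mathrm du|_V$ is at least $\sigma/2$. Its component along $F$ has rank less than $m$, so its normal component has norm at least $\sigma/2$. Some normal basis vector $e$ and some basis vector $w$ of $V$ therefore satisfy
$$|\langle e,\mathrm du(w)\rangle|\ge\sigma/(2\sqrt{DN}).$$

Fix a pair $(e,w)$ and condition on all coordinates of $\theta$ except its coordinate $t$ along $w$. We bound the probability that $\phi(t)=\langle e,u-x_0\rangle$ satisfies $|\phi|<\delta'|\phi'|$, where $\delta'=2\sqrt{DN}\,\delta$.

By Cramer's rule, $\phi=P/Q$ with $Q=\det A$ and both degrees at most $D$. If either polynomial vanishes identically, the event is empty. Otherwise $|\phi'/\phi|\le\sum_z1/|t-z|$, where $z$ runs over the at most $2D$ complex roots of $PQ$, with multiplicity. So $t$ must be within $2D\delta'$ of a root. This set has length at most $8D^2\delta'$ and Gaussian measure at most $4D^2\delta'$. Summing over at most $DN$ pairs finishes the proof. ∎

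### A.2. The random instance

Let $\ell_j=8^{j-1}s$ and $\eta_j=2^{-\ell_j}$ for $j\ge1$. Draw the following independently:

- standard Gaussian matrices $E_j\in\mathbb S$;
- standard Gaussian vectors $u_j\in\mathbb R^D$, conditioned on $\|u_j\|\le2D$.

Put
$$A_j=I+\sum_{i\le j}\eta_i^2E_i,\qquad g_j=A_ju_j,\qquad \xi_1=0,\qquad \xi_{j+1}=\xi_j+\eta_j^3u_j.$$
Let $B_j$ be the closed ball with centre $\xi_j$ and radius $\eta_j$. Then $B_{j+1}$ lies in the open ball of radius $\eta_j/2$ about $\xi_j$.

Fix a smooth radial cutoff $\chi$ that equals one for $\|y\|\le1/2$ and zero for $\|y\|\ge1$. Its derivatives up to order three can be bounded by an absolute constant. Define
$$\psi_j(\xi_j+\eta_jy)=\eta_j^4\,\chi(y)\big(g_j^\top y-\tfrac12y^\top E_jy\big),$$
$$f_p(x)=-\tfrac12\|x\|^2+\sum_{j:\ \ell_j\le p}\psi_j(x),\qquad f=f_\infty.$$

Let $G$ be the event that $\|E_j\|_F\le\eta_j^{-1/2}$ for all $j$. Markov's inequality gives $\Pr(G^c)\le D^2\sum_j\eta_j\le0.01$.

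On $G$ we have $\|A_j-I\|\le\eta_1$, and the $k$-th derivative of $\psi_j$ has norm at most $C\eta_j^{7/2-k}$ for $0\le k\le3$. For large $C_0$ it follows that
$$|f_p-f|\le2^{-p},\qquad \|\nabla^2f+I\|\le\tfrac12,\qquad \|\nabla^3f\|\le1.$$
By induction on $j$, the gradient of $f_{\ell_j}$ equals $-A_j(x-\xi_{j+1})$ when $\|x-\xi_j\|\le\eta_j/2$. Hence $x^*=\lim_j\xi_j$, and $\|x^*-\xi_j\|\le\eta_j/2$ for every $j$. In particular $f\in\mathcal F_2$.

The distribution in the theorem is this one conditioned on $G$. It suffices to show that $G$ and the regret bound hold together with unconditional probability at least $0.9$.

### A.3. Two events of high probability

Fix the algorithm's random seed. Call a query a *$j$-query* if $p_t\ge\ell_j$ and $x_t\in B_j$. Every $(j+1)$-query is a $j$-query. We count the recommendation as query $T+1$, with infinite precision and no answer. Let $\tau_j$ be the index of the first $j$-query, or $\infty$ if there is none.

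Fix $j$ and condition on $u_1,\dots,u_{j-1}$, which determine $B_1,\dots,B_j$. The *$j$-truncated run* is the run in which all $\psi_i$ with $i>j$ are deleted. It agrees with the true run up to and including the choice of query $\tau_{j+1}$. Its answers are affine functions of
$$\theta=(E_1,\dots,E_j,g_j).$$

Let $V_t$ be the common kernel of the linear parts of its first $t$ answers. Let $\mathbb S_i$ be the subspace in which only the $E_i$ component is nonzero. Only $i$-queries involve $E_i$, and only $j$-queries involve $g_j$.

For $u_j=A_j^{-1}g_j$, the map $A_j\,\mathrm du_j$ is
$$(E_1',\dots,E_j',g')\longmapsto g'-\sum_{i\le j}\eta_i^2E_i'u_j.$$
Write $\sigma_k(V)$ for its $k$-th largest singular value on $V$, padded with zeros. This is nondecreasing in $V$. By interlacing, $\sigma_k(V')\ge\sigma_{k+l}(V)$ if $V'$ has codimension at most $l$ in $V$.

We require the following in every $j$-truncated run.

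**(E1)** If $\max\{1,j-m^2\}\le i\le j$ and the answered query $r$ is among the first $m^2-1$ $i$-queries, then
$$\sigma_{2m}(V_r\cap\mathbb S_i)\ge\eta_i^3\,\sigma_m(V_r).$$

**(E2)** If query $t$ is among the first $m^2$ $j$-queries, then
$$\|x_t-\xi_{j+1}\|\ge\eta_j^4\,\sigma_m(V_{t-1}).$$

To bound the failure probability, first replace the law of $\theta$ by the standard Gaussian law. On $\{\|A_j-I\|\le\eta_1\}$ this loses at most a factor of two. Indeed, the condition $\|u_j\|\le2D$ has Gaussian probability at least $3/4$, so the density ratio is at most
$$\frac{\exp\big((\|A_ju_j\|^2-\|u_j\|^2)/2\big)}{(3/4)\det A_j}\le\frac{4\,e^{6D^2\eta_1}}{3(1-\eta_1)^D}\le2.$$

Under the Gaussian law, conditionally on the transcript up to a stopping time $r$, the vector $\theta$ is standard Gaussian on a translate of $V_r$. This follows by induction, since each measurement is determined by the earlier answers.

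Condition (E1) is vacuous unless $m\ge2$, in which case $4m\le D$. The space $V_r\cap\mathbb S_i$ has codimension less than $m^2$ in $\mathbb S_i$. Lemma 3 gives a subspace $F$, determined by the transcript, such that
$$\sigma_{2m}(V_r\cap\mathbb S_i)\ge\eta_i^2\operatorname{dist}(u_j,F)/D.$$
A failure of (E1) is therefore covered by Lemma 4 with $\delta=D\eta_i$. A failure of (E2) is covered by Lemma 4 with $F=\{(x_t-\xi_j)/\eta_j^3\}$ and $\delta=\eta_j$. We assign the latter condition the index $i=j$.

For each $i$ there are $O(D^4)$ conditions in total. In each of them, $\theta$ has dimension at most $(j+1)D^2\le3iD^4$. The probability that $G$ holds and some condition fails is thus at most
$$CD^{15}\sum_{i\ge1}i^2\eta_i\le0.09$$
for large $C_0$. From now on, assume $G$, (E1) and (E2). The rest of the argument is deterministic.

### A.4. Reaching a level requires yield

Let $a$, $h$ and $v$ refer to the realized schedule $\mathbf p^{\times M}$. We prove by induction that
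$$\tau_j<\infty\quad\Longrightarrow\quad a_{M(\tau_j-1)}\ge\ell_j/144.\tag{3}$$
The case $j=1$ holds because $a_0=\ell_1$. Assume (3) up to $j$, and let $\tau_{j+1}<\infty$. Put $t^*=\tau_{j+1}-1$ and $a=a_{Mt^*}$. We use the subspaces of the $j$-truncated run.

**No level is skipped.** No answer before $\tau_j$ involves $g_j$, so $\sigma_D(V_{\tau_j-1})\ge1$. By (E2),
$$\|x_{\tau_j}-\xi_{j+1}\|\ge\eta_j^4>\eta_{j+1}.$$
Hence $\tau_j<\tau_{j+1}$. The same argument at the earlier levels gives $\tau_1<\dots<\tau_j\le t^*$.

**Exhausted levels.** Call level $i\le j$ *exhausted at time $r$* if at least $m^2$ of the first $r$ queries are $i$-queries. Since $q\le21m$, we have $Mm^2\ge q^2+145q$. Lemma 2 and the induction hypothesis then give
$$i\text{ exhausted at }r\le t^*\quad\Longrightarrow\quad \ell_i\le a\ \text{ and }\ \ell_i\le144\,h_{Mr}.\tag{4}$$

If $a\ge\ell_j$, then (3) holds for $j+1$. So assume $a<\ell_j$. Level $j$ is then not exhausted at $t^*$, which forces $m\ge2$. Consequently $q\le33(m-1)$, and
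$$M(m-1)\ge144q,\qquad \sigma_m(V_{\tau_j})\ge\sigma_{m+1}(V_{\tau_j-1})\ge1.$$

**Grouping an optimal partition.** Take a partition of $(0,Mt^*]$ of total value $a-s$. Restrict it to $(M\tau_j,Mt^*]$, letting a truncated first block keep its original value. Group consecutive blocks 144 at a time, allowing the last group to be smaller.

For a group $(r',t']$, let $w\le a$ be its total value, and put $r=\lfloor r'/M\rfloor$ and $t=\lfloor t'/M\rfloor$. The possibly empty intervals $(r,t]$ partition $(\tau_j,t^*]$.

The group contains all $M$ copies of queries $r+2,\dots,t$. If $(r,t]$ contains $m$ $i$-queries, the group therefore contains $144q$ entries of precision at least $\ell_i$, and one of its blocks contains $q$ of them. Thus
$$(r,t]\text{ contains at least }m\ i\text{-queries}\quad\Longrightarrow\quad\ell_i\le w.\tag{5}$$

Give the group the smallest level $i$ that is not exhausted at $r$ and has fewer than $m$ $i$-queries in $(r,t]$. Level $j$ qualifies by (4) and (5), so $i\le j$. Also $i\ge j-m^2$, since $\tau_i,\dots,\tau_j\le r$ are distinct $i$-queries.

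**Progress within a group.** Let $r_0$ be the last $i$-query at or before $r$. It is among the first $m^2-1$ such queries, and $V_r\cap\mathbb S_i=V_{r_0}\cap\mathbb S_i$. Interlacing and (E1) give
$$\sigma_m(V_t)\ge\sigma_m(V_t\cap\mathbb S_i)\ge\sigma_{2m}(V_{r_0}\cap\mathbb S_i)\ge\eta_i^3\sigma_m(V_{r_0})\ge\eta_i^3\sigma_m(V_r).\tag{6}$$

We next bound $\ell_i$. By the minimality of $i$, one of three cases holds.

- If $i=1$, then $\ell_i=s\le w$.
- If $(r,t]$ contains at least $m$ $(i-1)$-queries, then $\ell_i\le8w$ by (5).
- If level $i-1$ is exhausted at $r$, then $\ell_i\le8a$ by (4). If the group is also neither first nor last, it consists of 144 original blocks, each of value at least $h_{Mr}\ge\ell_{i-1}/144$. Then $\ell_i\le8w$.

The first and last groups each contribute at most $8a$, and the others contribute at most $8a$ in total. So the sum of $\ell_i$ over all groups is at most $24a$. Chaining (6) gives $\sigma_m(V_{t^*})\ge2^{-72a}$.

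Query $\tau_{j+1}$ lies in $B_{j+1}$ and is among the first $m^2$ $j$-queries. By (E2),
$$2^{-8\ell_j}=\eta_{j+1}\ge2^{-4\ell_j-72a}.$$
Hence $a\ge\ell_j/18=\ell_{j+1}/144$, which proves (3).

**The regret.** Let $Y=Y(\mathbf p^{\times M})$, and let $j$ be the least index with $\ell_j>144Y$. Since $Y\ge\ell_1$, we have $\ell_j\le1152Y$. By (3), $\tau_j=\infty$, so $\hat x\notin B_j$ and $\|\hat x-x^*\|\ge\eta_j/2$. Therefore
$$R\ge\eta_j^2/16\ge2^{-2304Y-4}\ge2^{-MY}.\qquad∎$$

## B. Proof of Theorem 2

In this appendix $a$, $h$ and $v$ refer to the schedule $(b_t)$. Monotonicity and scaling give $a_T\ge Y(\mathbf p)/10$. Since $\max\{p_t,9s\}\ge9b_t$, evaluations in round $t$ have error at most $\delta_t^3$. Each round uses at most eight of them.

Put $H=\nabla^2f(x^*)$, so that $\|H^{-1}\|\le\kappa$. We prove by induction that
$$\|\bar x_t-x^*\|\le\epsilon_t:=2^{-s-a_t}.\tag{7}$$
This keeps all finite-difference queries in the ball of Assumption 1(b). It also gives $R\le\kappa\epsilon_T^2/2\le2^{-Y(\mathbf p)/5}$.

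The selected net point has regret at most $\kappa2^{-6s}$, so Assumption 1(a) gives (7) for $t=0$. Let $t\ge1$ and assume (7) at all earlier times.

**The Hessian.** An entry estimated in round $u\ge1$ differs from the corresponding entry of $H$ by at most $6\kappa\delta_u+\kappa\epsilon_{u-1}$. If its quality is $c$, this is at most $7\kappa2^{-s-c}$. The same bound holds in round $0$.

Since $q^2\ge3D^2-2$, Lemma 1 and the start-up provide every entry with quality at least $h_t$. Hence
$$\|\hat H_t-H\|\le7\kappa D\,2^{-s-h_t},\qquad\|\hat H_t^{-1}\|\le2\kappa.$$

**The anchor.** Fix a coordinate $i$. Its anchor $u$ exists: round $0$ qualifies if $h_t=s$, and otherwise Lemma 1 supplies a round. By the equation defining $\bar x_t$,
$$e_i^\top\hat H_t(\bar x_t-x^*)=\big[e_i^\top\hat H_t(y_u-x^*)-\partial_if(y_u)\big]+\big[\partial_if(y_u)-g_{u,i}\big].\tag{8}$$

Put $r=\max\{u-1,0\}$, so that $y_u=\bar x_r$. No round $w\in(u,t]$ with coordinate $i$ has $b_w\ge h_t$. By Lemma 1, fewer than $q$ rounds $w\in(r,t]$ have $b_w\ge h_t$. This has two consequences.

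First, $v(r,t)\le h_t$, so $a_t\le a_r+h_t$.

Second, $h_t\le a_r$. This is clear if $h_t=s$. Otherwise, one of the $q^2$ rounds $w\le t$ with $\min\{b_w,a_{w-1}\}\ge h_t$ must satisfy $w\le r$.

By Taylor's theorem, the first bracket in (8) is therefore at most
$$\big(\|\hat H_t-H\|+\kappa\epsilon_r\big)\epsilon_r\le8\kappa D\,2^{-s-h_t}\epsilon_r\le8\kappa D\,2^{-s}\epsilon_t$$
in absolute value.

**The chain of corrections.** Follow $u_0=u$, $u_1=\pi(u_0),\dots$ to a round $u_k$ that used (F1). The numbers $c_l=b_{u_l}$ are strictly increasing integers, all at least $h_t$.

Let $l<k$ and $r=u_{l+1}-1$. By the definitions of the anchor and of $\pi$, no round $w\in(u_{l+1},t]$ with coordinate $i$ has $b_w>c_l$. By Lemma 1, fewer than $q$ rounds in $(r,t]$ have $b_w>c_l$. Also $h_r\le h_t\le c_l$, so $a_t\le a_r+c_l$.

Both $y_{u_l}$ and $y_{u_{l+1}}$ lie within $\epsilon_r$ of $x^*$. The (F3) error of this link is thus at most
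$$14\kappa\,2^{-3c_l}\epsilon_r\le14\kappa\,2^{-2c_l}\epsilon_t.$$

For $u_k$, the same argument on $(0,t]$ gives $a_t\le s+c_k$, so $\epsilon_t\ge2^{-3c_k}$. Its (F1) error is at most $2\kappa2^{-6c_k}\le2\kappa2^{-2c_k}\epsilon_t$.

Summing over the distinct integers $c_l\ge s$ bounds the second bracket in (8) by $\kappa2^{-s}\epsilon_t$. Altogether,
$$\|\bar x_t-x^*\|\le2\kappa\sqrt D\cdot9\kappa D\,2^{-s}\epsilon_t\le\epsilon_t.\qquad∎$$

## C. Proofs of the Corollaries

Take $\beta=1$. Repetition preserves the number of decreases and the set of precisions, and multiplies the cost by a constant. By (2) and Theorem 2, it suffices to estimate the least cost $\Lambda=\sum_tp_t$ of an admissible schedule with yield at least $n$. Rescaling $n$ by a constant does not change the claimed orders.

The schedules that we construct start at their lowest precision, which is at least $9s$. We run the start-up at that precision. Its cost is then of lower order as $n\to\infty$.

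Let $N(b)$ be the number of entries exceeding $b$. The *$b$-partition* cuts the schedule after every $(q-1)$-th such entry. It has at most $1+\lfloor N(b)/(q-1)\rfloor$ blocks, and $\operatorname{top}_q\le b$ in each block.

### C.1. Proof of Corollary 1

**The logarithmic term.** Put $h=n/(4\sqrt q)\ge s$. If $h_T>h$, then $\Lambda\ge q^2h=\Omega(nq\log q)$.

Otherwise, for $h\le b\le n/4$, the $b$-partition gives $n\le s+b+bN(b)/(q-1)$. Hence $N(b)\ge(q-1)n/(2b)$, and
$$\Lambda\ge\int_h^{n/4}N(b)\,\mathrm db\ge\tfrac14(q-1)\,n\ln q.$$

**The square-root term.** We may assume $S\le q$. Put $b=n/(8S)$ and $h=n/(8\sqrt{qS})$, so that $s\le h\le b$. If $h_T>h$, then $\Lambda\ge q^2h=nq\sqrt{q/S}/8$.

Otherwise split the schedule into at most $S$ nondecreasing runs. In each run, the entries at most $b$ form one block, of value at most $b$. Cut the rest of the run into blocks of length $q-1$ and possibly one shorter block, each of value at most $h$. This gives
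$$n\le s+2Sb+hN(b)/(q-1).$$
Therefore $\Lambda\ge bN(b)\ge\frac12(q-1)\,n\sqrt{q/S}$.

**A matching schedule.** Let $2^k$ be the largest power of two not exceeding $\min\{S,q\}$. Put $b=n/2^k$ and $h=n/\sqrt{q2^k}\le b$.

Begin with precisions that double from a value in $[9s,18s)$ up to $h$, each repeated $q^2+19q$ times. Add $q^2$ further copies of $h$. By Lemma 2, $h_r\ge h$ from the end of this prefix onwards. The prefix costs $O(q^2h)$.

Let $W_0$ consist of $q(\lceil b/h\rceil+1)$ copies of $b$, and define
$$W_i=W_{i-1},\ \underbrace{2^ib,\dots,2^ib}_{q},\ W_{i-1}.$$
Append $W_k$ to the prefix. The result has $2^k-1$ decreases and costs $O\big(nq(k+\sqrt{q/2^k})\big)$.

We claim that, in every partition, the blocks meeting a given copy of $W_i$ have total value at least $2^ib$. For $i=0$, either one block contains $q$ entries of $W_0$, or at least $\lceil b/h\rceil$ blocks start inside it. Both cases give total value at least $b$.

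For $i>0$, a block meeting both copies of $W_{i-1}$ contains the $q$ middle entries, so it has value at least $2^ib$. If there is no such block, the bounds for the two copies add. Taking $i=k$ shows that the yield is at least $n$. ∎

### C.2. Proof of Corollary 2

**Lower bound.** Let $b\ge s$, and group the blocks of the $b$-partition $q$ at a time. A group starting at time $r$ contains fewer than $q^2$ entries above $b$. Every earlier index $u$ has $\min\{p_u,a_{u-1}\}\le a_r$. Each block of the group therefore has value at most $\max\{b,a_r\}$.

So one group multiplies $\max\{b,a_r\}$ by at most $q+1$. There are at most $1+N(b)/(q(q-1))$ groups, which gives
$$N(b)\ge\gamma\log\frac{n}{(q+1)b},\qquad \gamma=\frac{q(q-1)}{\log(q+1)}.\tag{9}$$

Put $x=\log^{(L)}n$, and suppose that $\Lambda\le\gamma nx/4$. Let $b_1<\dots<b_k$ be the precisions above $s$, so that $k\le L$. Put $b_0=s$ and $z_i=n/b_i$.

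The one-block partition gives $n\le s+b_k$, so $z_k\le2$. Since $\Lambda\ge b_iN(b_{i-1})$, inequality (9) gives
$$\log(xz_{i-1})\le xz_i/4+\log((q+1)x).$$
For large $n$, the last term is at most $x/2$. Induction on $i$ then yields
$$xz_{k-i}\le2\log^{(L-i)}n\qquad(0\le i\le k),$$
where $\log^{(0)}n=n$. At $i=k$ this implies $xn/s\le2n$, which fails once $x>2s$. Hence $\Lambda>\gamma nx/4$.

**A matching schedule.** Put $b_0=s$, $b_L=n$, and $b_i=n/(\log^{(i)}n)^2$ for $1\le i<L$. Use $b_1,\dots,b_L$ in order, repeating $b_i$ exactly $3q^2\lceil\log_q(b_i/b_{i-1})\rceil$ times.

By Lemma 2 with $k=q$, every $3q^2$ copies of $b_i$ raise the yield from $a$ to at least $\min\{b_i,qa\}$. The final yield is therefore at least $n$.

Since $\log(b_i/b_{i-1})\le2\log^{(i)}n$, each level $i<L$ costs $o(n)$. The last level costs $O(nq^2\log^{(L)}n/\log q)$. ∎
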